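# Optimal $N$-ary ECOC Matrices up to Relabeling of the Superclasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The superclass labels in a column of an $N$-ary error-correcting output code (ECOC) matrix can be permuted without changing the learning problem, yet doing so changes the Hamming distances between columns. We determine the optimal total distance when any two columns are compared under their closest relabeling. For every base $N\ge2$, prime or not, the optimum over $n\times n$ matrices is
$$2\left(\frac{N-1}{N}\right)n-\left(\frac1N\sqrt{\frac{N-2}{N-1}}+o(1)\right)\sqrt n$$
as $n\to\infty$. A similar formula holds for every fixed rational ratio of columns to rows that is at least $1/(N-1)$. In an optimal matrix, almost every pair of columns departs from independence in the same way: a single cell of their contingency table is depleted. We construct such matrices from Gauss sums and pencils of lines in a finite plane. The recursive matrices of Nguyen et al. have a second-order term of the right order, but with a constant at least $\sqrt{(N-1)(N-2)}$ times the optimal one.

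## I. Introduction

Error-correcting output codes, introduced by Dietterich and Bakiri [2], reduce a classification problem with $c$ classes to $n$ smaller problems. The rows of a $c\times n$ coding matrix are the class codewords. Each column merges the classes into superclasses, on which one base learner is trained. Distant rows allow errors to be corrected, and distant columns are meant to keep the learners from making the same errors. A binary column and its complement pose the same problem, so [2] asks that each column be far from the complements of the other columns as well.

In the $N$-ary setting [3] a column has $N$ superclasses. Nguyen, Lavalva, Ho, Khan and Kaegi [1] score a matrix by its total distance, the sum of its minimum row and column distances. For odd primes $N$ they construct square matrices $M_k(N)$ of dimension $n=N^k$ with total distance $2(N-1)n/N$. They also identify the $N$-ary analogue of a complement, namely a permutation of the labels, and require that no column be a complement of another.

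This requirement only excludes exact coincidences. The first two columns of $M_2(3)$ are $002002221$ and $011011200$. Their distance is 6, but it drops to 5 when the labels 1 and 2 are exchanged in the first column. We therefore ask: *how large can the total distance be when each column must be far from every $N$-ary complement of every other column?*

In this paper we answer the question up to an error $o(\sqrt c)$ (Theorem 8). For square matrices and $N\ge3$ a loss of order $\sqrt n$ is unavoidable, and we find its constant. We also evaluate the loss of $M_k(N)$ (Theorem 10). Proofs are given in the Appendix.

## II. Related Work

Hamming distance minimized over relabelings is known in cluster analysis as the transfer distance. Its maximum for two partitions was studied by Charon et al. [4], and Meilă [5] compared it with the $\chi^2$ distance. We know of no earlier determination of the second-order term in our packing problem for any $N\ge3$.

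The closest work concerns multi-level supersaturated designs, in particular that of Fang, Lin and Ma [6] and of Xu and Wu [7]. Their criteria measure the Euclidean norm of a centered contingency table, and the lower bounds are of Welch type [8]. That norm determines the loss in transfer distance only up to a factor $(N-1)^{3/2}$ (see Section V). Hence even a design in which every table has the least possible norm would not answer our question. The shape of every table must be controlled too.

Several ingredients of our construction are borrowed. The last step in the proof of Lemma 3 follows the Kirkman frames of Jasper, Mixon and Fickus [9]. Encoding a Hadamard matrix in the signs of Gauss sums goes back to de Launey and Dawson [10]; see also [11]. Building orthogonal arrays recursively from difference matrices, and replacing symbols by the rows of an array, are standard methods [6], [12]. What we add is the identification of the extremal tables and a way to make all pairs of columns have such tables at once.

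## III. ECOC Matrices

Let $M$ be a $c\times n$ matrix with entries in $\{0,\dots,N-1\}$. We view each column $f$ as a function on the rows. The Hamming distance $d_H$ counts the positions where two words differ, and $d_r(M)$ is its minimum over distinct rows. In [1], properties P1 and P2 ask for large row and column distances, P3 forbids complementary columns, and P4 forbids constant columns. The following definition combines P2 and P3.

**Definition 1.** The **invariant column distance** and **invariant total distance** of $M$ are
$$d_c^*(M)=\min_{f\ne g}\ \min_{\pi}\ d_H(\pi\circ f,g),\qquad d_T^*(M)=d_r(M)+d_c^*(M),$$
where $f,g$ are columns in different positions and $\pi$ is a permutation of the symbols. The **loss** of $M$ is
$$t(M)=\frac{N-1}{N}\,c-d_c^*(M).$$

Let $e_a\in\mathbb R^N$ be the $a$-th unit vector minus $(1/N,\dots,1/N)$. Intermediate matrices may contain a **blank** entry $*$, and we set $e_*=0$. We write $J$ for an all-ones matrix, $\|\cdot\|$ for the Euclidean (Frobenius) norm, and $[\,\cdot\,]$ for the indicator of a statement.

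**Definition 2.** The **centered table** of columns $f,g$ and the **correlation** of rows $x,x'$ are
$$T(f,g)=\sum_x e_{f(x)}e_{g(x)}^{\top},\qquad R(x,x')=\sum_f\langle e_{f(x)},e_{f(x')}\rangle .$$

The rows and columns of $T(f,g)$ sum to zero. Since $\langle e_a,e_b\rangle=[a=b]-1/N$, a matrix without blanks satisfies
$$t(M)=\max_{f\ne g}\max_\pi\sum_aT(f,g)_{a,\pi(a)},\qquad d_r(M)=\frac{N-1}{N}\,n-\max_{x\ne x'}R(x,x').\tag{1}$$

### A. Binary Matrices

For $N=2$ and entries $\pm1$, the loss is half the largest absolute inner product of two distinct columns. Our $N$-ary construction starts from one fixed binary matrix whose loss is close to the Welch bound.

**Lemma 3.** *Let $\beta\ge1$ be rational and let $\varepsilon>0$. There is a $c_0\times n_0$ matrix $H$ with entries $\pm1$, orthogonal rows and $n_0=\beta c_0$, such that $G=H^\top H$ satisfies*
$$|G_{ij}|\le\big(\sqrt{1-1/\beta}+\varepsilon\big)\sqrt{c_0}\qquad(i\ne j).$$

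## IV. $N$-ary ECOC Matrices

We pass from $H$ to a large alphabet $\mathbb F_q$, shape the tables there, and then descend to $N$ symbols. Implied constants may depend on $N$, $\beta$ and $H$.

Let $q$ be a large odd prime power and $K=\mathbb F_{q^2}$. Let $\chi$ be the quadratic character of $K$, let $\operatorname{Tr}:K\to\mathbb F_q$ be the trace, and let $\psi$ be a nontrivial additive character of $\mathbb F_q$. Every element of $\mathbb F_q$ is a square in $K$. In particular $\chi(-1)=1$, so the quadratic Gauss sum [18] has the form
$$\sum_{w\in K}\psi(\operatorname{Tr}(aw^2))=\kappa q\chi(a)\qquad(a\ne0)\tag{2}$$
with a sign $\kappa$ independent of $a$.

Any fixed graph is an induced subgraph of every sufficiently large Paley graph [13]. Hence there are distinct elements $\theta_1,\dots,\theta_{n_0},\rho_1,\dots,\rho_{c_0}$ of $K$ with
$$\chi(\theta_i-\rho_z)=H_{zi},\qquad \kappa\chi(\theta_i-\theta_j)G_{ij}\le0\quad(i\ne j).\tag{3}$$

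**Definition 4.** The matrix $W$ has rows $(z,w)$ and columns $(i,v)$, where $1\le z\le c_0$, $1\le i\le n_0$ and $w,v\in K$. Its entries are
$$W_{(z,w),(i,v)}=\operatorname{Tr}\frac{(w-v)^2}{\theta_i-\rho_z}.$$

The second condition in (3) makes the difference of two columns of $W$ uniform except for a shortage of one value. The next step turns this shortage into a shortage of one *pair* of symbols. Identify $1,\dots,n_0$ with distinct elements of $\mathbb F_q$.

**Definition 5.** For $u,x,y\in\mathbb F_q$ put
$$\phi_{i,u}(x,y)=\begin{cases}(y-u)/(x-i)&\text{if }x\ne i;\\ y&\text{if }x=i.\end{cases}$$
The $c_0q^4\times n_0q^3$ matrix $B$ has entries
$$B_{(r,x,y),(f,u)}=\phi_{i,u}(x,\,y+W_{rf}),$$
where $r$ is a row and $f=(i,v)$ is a column of $W$.

Off the vertical line $x=i$, the function $\phi_{i,u}$ is the slope seen from the center $(i,u)$. For example, take $q=5$ and two centers joined by a line of slope 0. The points off their two vertical lines give the following table of slopes:
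$$\begin{bmatrix}3&0&0&0&0\\0&0&1&1&1\\0&1&0&1&1\\0&1&1&0&1\\0&1&1&1&0\end{bmatrix}.$$
The common line produces one cell of size $q-2$, which dominates after centering when $q$ is large. In $B$ this table appears with a negative coefficient.

To reduce the alphabet we need an orthogonal array that is nearly saturated. Put $\delta=(\log q)^{-2}$.

**Lemma 6.** *For every $N\ge2$ and all large $q$ there is an $N$-ary matrix $A$, with blanks allowed, having $q$ rows and $\ell=(1-O(\delta))\,q/(N-1)$ columns, such that:*

- *each column has at most $\delta q$ blanks and contains all symbols equally often;*
- *any two distinct columns have centered table zero.*

*If $N$ is a prime power and $q$ is a power of $N$, one can take $\ell=(q-1)/(N-1)$ with no blanks.*

**Definition 7.** For each column $b$ of $B$, choose independently a uniformly random bijection $\sigma_b$ from $\mathbb F_q$ to the rows of $A$. Replace each entry $a$ of column $b$ by the row $\sigma_b(a)$. The result is the $c_0q^4\times n_0q^3\ell$ matrix $M'$.

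Truncating $M'$ slightly and filling in its blanks gives the matrices in part (b) of our main theorem.

**Theorem 8.** *Fix an integer $N\ge2$ and a rational number $\alpha\ge1/(N-1)$. Put $n=\lceil\alpha c\rceil$ and*
$$\gamma=\frac1N\sqrt{1-\frac1{(N-1)\alpha}}.$$
*As $c\to\infty$, the maximum over all $N$-ary $c\times n$ matrices satisfies*
$$\max_M d_T^*(M)=\frac{N-1}{N}(c+n)-(\gamma+o(1))\sqrt c.\tag{4}$$
*More precisely:*

*(a) Every $M$ has $d_r(M)\le\frac{N-1}{N}n+O(1)$ and $t(M)\ge(\gamma-o(1))\sqrt c$.*

*(b) There are matrices satisfying P3 and P4 with $d_r(M)\ge\frac{N-1}{N}n-o(\sqrt c)$ and $t(M)\le(\gamma+o(1))\sqrt c$.*

*(c) If $t(M)\le(\gamma+o(1))\sqrt c$, then for all but $o(n^2)$ pairs of columns there are symbols $a,b$ with $T(f,g)=-N\gamma\sqrt c\;e_ae_b^\top+o(\sqrt c)$.*

The table in (c) is what one gets by centering a uniform table in which one cell has been lowered by $N\gamma\sqrt c$. For the bases considered in [1], optimal loss can be had with no sacrifice at all in row distance.

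**Corollary 9.** *Let $N$ be an odd prime power. For an infinite sequence of dimensions $n$ there are $n\times n$ matrices with $d_r(M)=\frac{N-1}{N}n$, which is the largest possible value, and*
$$t(M)=\left(\frac1N\sqrt{\frac{N-2}{N-1}}+o(1)\right)\sqrt n .$$

## V. Comparison of Total Distance

The matrix $M_k(N)$ has optimal row distance for $k\ge2$, so the comparison with (4) depends only on its loss.

**Theorem 10.** *Let $N$ be an odd prime, $k\ge3$ and $n=N^k$. If $k$ is odd, then*
$$t(M_k(N))=\frac{N-1}{2\sqrt N}\sqrt n .$$
*If $k$ is even, then $\frac{N-2}{N}\sqrt n\le t(M_k(N))\le\sqrt n$.*

Table I evaluates these formulas for the odd bases tested in [1].

| $N$ | Optimal ($n\to\infty$) | $M_k(N)$, $k$ even (at least) | $M_k(N)$, $k$ odd |
|---|---|---|---|
| 3 | 0.236 | 0.333 | 0.577 |
| 5 | 0.173 | 0.600 | 0.894 |
| 7 | 0.130 | 0.714 | 1.134 |
| 11 | 0.086 | 0.818 | 1.508 |
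| 13 | 0.074 | 0.846 | 1.664 |

*Table I. Loss divided by $\sqrt n$ for square matrices.*

The optimal constant decreases like $1/N$, while that of $M_k(N)$ stays bounded away from zero. The gain comes from the shape of the tables. A positive multiple $T$ of $I-J/N$ causes a loss of $\sqrt{N-1}\,\|T\|$. A positive multiple of $e_ae_b^\top$ causes a loss of $\|T\|$, whereas a negative multiple causes only $\|T\|/(N-1)$. This is why the signs in (3) matter.

## VI. Conclusion

We have determined, for every base, the second-order term of the optimal total distance when column distance does not depend on the names of the superclasses. We have also described the tables of the optimal matrices.

The results are asymptotic. The construction needs very large dimensions, and we make no claim about classification accuracy. We have not proved (4) for irrational $\alpha$, nor treated $\alpha<1/(N-1)$ or bases that grow with $c$. Finding small matrices whose tables have the extremal shape is the natural next step toward applications.

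## VII. Appendix

Part A proves the two lemmas stated above. Part B proves Theorem 8 and Corollary 9, and Part C proves Theorem 10.

### A. Proofs of Lemmas 3 and 6

We use three known facts.

- **F1.** By Paley's construction, $p+1$ is the order of a Hadamard matrix for each prime $p\equiv3\pmod4$. Hence every positive integer divides some Hadamard order, and the ratio of consecutive Hadamard orders tends to 1.
- **F2.** For fixed $m$ and every large Hadamard order $s$, there are Hadamard matrices $U_1,\dots,U_m$ of order $s^2$ such that all entries of $U_i^\top U_j$ are $\pm s$ for $i\ne j$. Indeed, [14, Theorem 3], applied to a real Hadamard matrix and the nets given by [15], yields $m+1$ mutually unbiased bases of $\mathbb R^{s^2}$. Express $m$ of them in the last one and multiply by $s$.
- **F3.** For fixed $\Delta$ and $\eta>0$ and all large $v$, any family of $v$-vertex graphs with maximum degree at most $\Delta$ and at most $(1-\eta)\binom v2$ edges in total can be placed edge-disjointly in the complete graph on $v$ vertices [16, Theorem 1.2].

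*Proof of Lemma 3.* If $\beta=1$, take a Hadamard matrix. Suppose that $\beta>1$ and let $\eta>0$ be small. By F1 we can take $m/\beta$ rows of a Hadamard matrix of some order $m$. Call the resulting columns $h_1,\dots,h_m$. Let $\mathcal E$ be the set of pairs $e=\{i,j\}$ with $g_e:=|\langle h_i,h_j\rangle|\ne0$. This set is nonempty because $\beta>1$.

We first equalize the nonzero inner products. Choose large Hadamard orders $s_e$, $e\in\mathcal E$, so that the numbers $g_es_e$ are within a factor $1+\eta$ of one another. For each $e$ take matrices $U^e_1,\dots,U^e_m$ of order $s_e^2$ as in F2, and then overwrite one of the two matrices indexed by $e$ with the other. Form $H_1$ by placing side by side the blocks
$$h_i\otimes\bigotimes_{e\in\mathcal E}U_i^e,\qquad 1\le i\le m .$$
The rows of $H_1$ are orthogonal, and its ratio of columns to rows is $\beta$. Distinct columns are orthogonal unless they lie in the two blocks of some $e\in\mathcal E$. In that case their inner product is $0$ or $\pm g_es_e\prod_{e'\in\mathcal E}s_{e'}$.

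We next make almost all inner products nonzero. Define the graph of a matrix by joining its nonorthogonal columns. Let $H_2$ be the tensor product of $H_1$ with a large Hadamard matrix, and let $v$ be its number of columns. Its graph consists of disjoint copies of the graph of $H_1$, so it has bounded degree and $\Theta(v)$ edges. By F1 and F3 there are a Hadamard order $r$ and column permutations $H^{(1)},\dots,H^{(r)}$ of $H_2$ whose graphs are edge-disjoint and cover at least $(1-2\eta)\binom v2$ pairs. With $V$ a Hadamard matrix of order $r$, set
$$H_{(y,x),(\nu,j)}=H^{(y)}_{x\nu}V_{yj}.$$
Again the rows are orthogonal and $n_0=\beta c_0$. The inner product of columns $(\nu,j)$ and $(\nu',j')$ is
$$\sum_yV_{yj}V_{yj'}\,\langle H^{(y)}_\nu,H^{(y)}_{\nu'}\rangle .$$
This sum vanishes if $\nu=\nu'$ and $j\ne j'$. If $\nu\ne\nu'$, it has one nonzero term when $\{\nu,\nu'\}$ is covered, and none otherwise.

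Thus at least $(1-3\eta)n_0^2$ off-diagonal entries of $G$ are nonzero, and all the nonzero ones agree in absolute value up to a factor $1+\eta$. Their squares sum to
$$\|HH^\top\|^2-n_0c_0^2=n_0^2c_0(1-1/\beta).$$
Therefore $|G_{ij}|\le(1+\eta)\sqrt{c_0(1-1/\beta)/(1-3\eta)}$ for $i\neq j$, which suffices when $\eta$ is small. ∎

*Proof of Lemma 6.* For the last assertion, take as columns one nonzero $\mathbb F_N$-linear form on $\mathbb F_q$ from each proportionality class.

In general we define matrices $A(s)$ with $s$ rows recursively, with no columns when $s$ is below a suitable constant. For larger $s$, let $p\equiv1\pmod N$ be the largest prime with $s':=p+1\le s/N$. The prime number theorem for progressions, with its classical error term, gives $s-Ns'=O(s/\log^4s)$.

Let $\operatorname{ind}:\mathbb F_p^*\to\mathbb Z_N$ be a surjective homomorphism. For $j\in\mathbb F_p$ and $y\in\mathbb F_p\cup\{\infty\}$ put $C_{yj}=\operatorname{ind}(y-j)$, with $C_{jj}=*$ and $C_{\infty j}=0$. If $j\ne j'$, the ratio $(y-j)/(y-j')$ runs once through $\mathbb F_p^*$ as $y$ runs through the points other than $j,j'$. So $C_{yj}-C_{yj'}$ takes all values equally often.

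The matrix $A(s)$ has rows $(z,y)$ with $z\in\mathbb Z_N$, together with $s-Ns'$ blank rows. It has $p$ new columns $z+C_{yj}$, where $z+*=*$, and the old columns of $A(s')$, read as functions of $y$. Every column contains all symbols equally often. The centered table of two new columns vanishes by the preceding paragraph. That of a new and an old column vanishes on summing over $z$, and that of two old columns vanishes by induction.

Let $A(s)$ have $\ell(s)$ columns and $b(s)$ blanks, and put $\Delta(s)=s-(N-1)\ell(s)$. Then
$$\Delta(s)=\Delta(s')+(s-Ns')+N-1,\qquad \frac{b(s)}s\le\frac{b(s')}{s'}+1+(s-Ns').$$
Since $s'\le s/2$, both $\Delta(q)$ and $b(q)/q$ are $O(\delta^2q)$. It remains to discard from $A(q)$ the $O(\delta q)$ columns that have more than $\delta q$ blanks. ∎

### B. Proof of Theorem 8

The first two lemmas give the bound on the loss. The other three analyze the construction.

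**Lemma 11.** *Let $T$ be a real $N\times N$ matrix whose rows and columns sum to zero, and suppose that $\sum_aT_{a,\pi(a)}\le t$ for every permutation $\pi$. If $T_{ab}$ is a smallest entry of $T$, then*
$$\|T\|^2+\|T+Nt\,e_ae_b^\top\|^2\le(N-1)^2t^2 .$$

*Proof.* Write $T_{ab}=-\mu$. By Birkhoff's theorem, $\langle T,S\rangle\le t$ for every doubly stochastic matrix $S$. If $\mu>0$, the choice $S=J/N+T/(N\mu)$ gives $\|T\|^2\le N\mu t$. This also holds if $\mu=0$, since then $T=0$. Now $\langle T,e_ae_b^\top\rangle=-\mu$ and $\|e_ae_b^\top\|=(N-1)/N$. The left side of the claim therefore equals $2\|T\|^2-2N\mu t+(N-1)^2t^2$, which is at most $(N-1)^2t^2$. ∎

The next lemma is Welch's argument, with an extra step because the superclasses need not have equal sizes.

**Lemma 12.** *In the setting of Theorem 8, suppose that $t(M)\le\sqrt c$. Then the average of $\|T(f,g)\|^2$ over pairs of distinct columns is at least $(N-1)^2\gamma^2c-O(c^{3/4})$.*

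*Proof.* Relabel each column $f$ so that 0 is a most frequent symbol, with relative frequency $1/N+b_f$. This changes neither the loss nor the norms. The 0-th coordinate of $\frac1c\sum_x\sum_fe_{f(x)}$ is $\sum_fb_f$. By Cauchy–Schwarz and (1),
$$c\Big(\sum_fb_f\Big)^2\le\sum_x\Big\|\sum_fe_{f(x)}\Big\|^2=\sum_{f,g}\operatorname{tr}T(f,g)\le nc+n^2\sqrt c .$$
Hence $\sum_fb_f=O(c^{3/4})$. If $p_a$ are the relative frequencies of the symbols in $f$, then $\sum_a p_a^2\le1/N+b_f$, and so
$$\|T(f,f)\|^2=c^2\Big(\big(1-\tfrac2N\big)\sum_ap_a^2+\tfrac1{N^2}\Big)\le c^2\Big(\frac{N-1}{N^2}+b_f\Big).$$
On the other hand, expanding Definition 2 and keeping only the terms $x=x'$ gives
$$\sum_{f,g}\|T(f,g)\|^2=\sum_{x,x'}R(x,x')^2\ge cn^2\frac{(N-1)^2}{N^2}.$$
Subtracting the terms $f=g$ leaves at least
$$cn^2\frac{(N-1)^2}{N^2}\Big(1-\frac{c}{(N-1)n}\Big)-O(c^{11/4}).$$
Division by $n(n-1)$ finishes the proof. ∎

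**Lemma 13.** *(a) The difference of two distinct rows of $W$ takes all values in $\mathbb F_q$ equally often.*

*(b) Let $f=(i,v)$ and $g=(j,v')$ be distinct columns of $W$. Put $\lambda=q|G_{ij}|$ if $i\ne j$, and $\lambda=0$ if $i=j$. There is an $m\in\mathbb F_q$ such that, as a function of $s\in\mathbb F_q$,*
$$\#\{r:W_{rf}-W_{rg}=s\}=\text{constant}-\lambda[s=m].$$

*Proof.* For $\eta\in\mathbb F_q^*$ and $a,b\in K^*$, consider
$$S=\sum_{w\in K}\psi\left(\eta\operatorname{Tr}\left(\frac{(w-v)^2}{a}-\frac{(w-v')^2}{b}\right)\right).$$
If $a=b$ and $v\ne v'$, the argument of the trace is a nonconstant affine function of $w$, so $S=0$. If $a\ne b$, that argument equals $\frac{b-a}{ab}(w-w_0)^2+\frac{(v-v')^2}{a-b}$ for some $w_0$. By (2),
$$S=\kappa q\,\chi(a)\chi(b)\chi(a-b)\,\psi\left(\eta\operatorname{Tr}\frac{(v-v')^2}{a-b}\right).\tag{5}$$

For (b), take $a=\theta_i-\rho_z$ and $b=\theta_j-\rho_z$, and sum over $z$. If $i=j$, every term is zero. If $i\ne j$, then $a-b=\theta_i-\theta_j$ does not depend on $z$, and (3) gives
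$$\sum_r\psi\big(\eta(W_{rf}-W_{rg})\big)=-q|G_{ij}|\,\psi(\eta m),\qquad m=\operatorname{Tr}\frac{(v-v')^2}{\theta_i-\theta_j}.$$
Fourier inversion proves (b).

For (a), exchange the roles of $v$ and $w$, take $a=\theta_i-\rho_z$ and $b=\theta_i-\rho_{z'}$, and sum over $i$. If $z=z'$, every term is zero. Otherwise $a-b$ does not depend on $i$, and (5) shows that the sum is a multiple of $\sum_iH_{zi}H_{z'i}=0$. ∎

**Lemma 14.** *(a) Each column of $B$ contains all symbols equally often, and two distinct rows agree in at most $n_0q^2$ columns.*

*(b) Let $(f,u)$ and $(g,u')$ be distinct columns of $B$, with $f=(i,v)$ and $g=(j,v')$. Let $C(a,b)$ count the rows in which they take the values $a$ and $b$. If $i=j$, then $C$ is constant. If $i\ne j$, then*
$$C(a,b)=\xi_a+\xi'_b-q|G_{ij}|\big(q[a=b=h]-[a=b]+P_1(a,b)+P_2(a,b)\big)$$
*for some real numbers $\xi_a,\xi'_b$, some $h\in\mathbb F_q$ and some permutation matrices $P_1,P_2$.*

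*Proof.* For fixed $x$, the map $y\mapsto\phi_{i,u}(x,y)$ is a bijection. This proves the first claim.

Consider distinct rows $(r,x,y)$ and $(r',x',y')$. For fixed $f$, the entry in the first row is an affine function of $u$, with coefficient $-1/(x-i)$ if $x\ne i$ and $0$ if $x=i$. When $x\ne x'$ the two rows have different coefficients, so they agree for exactly one $u$ for each of the $n_0q^2$ choices of $f$. When $x=x'$ they agree exactly if $y+W_{rf}=y'+W_{r'f}$. This never happens if $r=r'$. By Lemma 13(a), it happens in $n_0q^2$ columns of $B$ if $r\ne r'$.

We now prove (b). The number of pairs $(r,y)$ with $(y+W_{rf},\,y+W_{rg})=(s,s')$ equals the number of $r$ with $W_{rf}-W_{rg}=s-s'$. Define
$$P(a,b)=\#\{(x,s):\phi_{i,u}(x,s)=a,\ \phi_{j,u'}(x,s-m)=b\},$$
where $m$ is given by Lemma 13(b) if $f\ne g$, and $m=0$ if $f=g$. Then $C=\text{constant}-\lambda P$ if $f\ne g$, and $C=c_0q^2P$ if $f=g$.

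CASE I: $i=j$. If $f\ne g$, then $\lambda=0$. If $f=g$, then $u\ne u'$, and $a-b$ equals $(u'-u)/(x-i)$ for $x\ne i$ and $0$ for $x=i$. Thus $a-b$ determines $x$, after which $a$ determines $s$. So $P=J$.

CASE II: $i\ne j$. The values $x=i$ and $x=j$ each contribute a permutation matrix to $P$. The other values count the points, off these two vertical lines, that lie on both the line of slope $a$ through $(i,u)$ and the line of slope $b$ through $(j,u'+m)$. Let $h$ be the slope of the line joining the two centers. The count is $q-2$ if $a=b=h$. It is $0$ if exactly one of $a,b$ equals $h$ or if $a=b\ne h$, and it is $1$ otherwise. In every case it equals
$$1-[a=h]-[b=h]-[a=b]+q[a=b=h].$$
The first three terms are absorbed into $\xi_a+\xi'_b$. ∎

Below we use Bernstein's inequality and Hoeffding's inequality. The latter also holds for sampling without replacement [17].

**Lemma 15.** *With probability tending to 1 as $q\to\infty$, the matrix $M'$ has the following properties, with uniform error terms.*

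*(a) Every row and every column has $O(\delta q^4)$ blanks.*

*(b) Any two distinct columns have centered table $-L\,e_se_{s'}^\top+o(q^2)$, where $s,s'$ are symbols or blanks and $0\le L\le q^2\max_{i\ne j}|G_{ij}|$.*

*(c) Any two distinct rows have correlation at most $o(q^2)$. If $A$ has no blanks and $\ell=(q-1)/(N-1)$, their correlation is at most $0$.*

*Proof.* There are $O(q^8)$ pairs of rows or columns. It therefore suffices that each estimate fail with probability $O(q^{-9})$, which we arrange by taking the implied constants large.

(a) For columns this follows from Lemmas 6 and 14(a). The number of blanks in a row is a sum of $n_0q^3$ independent terms in $[0,q]$, each of mean at most $\delta q$. Hoeffding's inequality bounds its deviation by $O(q^{5/2}\sqrt{\log q})$.

(b) Two columns arising from the same column of $B$ have centered table zero, by Lemmas 6 and 14(a). Otherwise the table is
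$$\sum_{a,b\in\mathbb F_q}C(a,b)\,e_{F(a)}e_{F'(b)}^\top,$$
where $F,F'$ are independent uniformly random rearrangements of columns of $A$. Since $\sum_ae_{F(a)}=\sum_be_{F'(b)}=0$, terms of the form $\xi_a+\xi'_b$ contribute nothing. This settles the case $i=j$ of Lemma 14(b).

If $i\ne j$, the cell $(h,h)$ gives the main term $-q^2|G_{ij}|\,e_{F(h)}e_{F'(h)}^\top$. Each of the three permutation matrices $I,P_1,P_2$ contributes $\pm q|G_{ij}|$ times a matrix distributed as $\sum_ae_{F(a)}e_{F'(a)}^\top$. This matrix has mean zero. Its entries are fixed linear combinations of the $N^2$ hypergeometric variables $\#\{a:F(a)=s,\ F'(a)=s'\}$, so they are $O(\sqrt{q\log q})$ by Hoeffding's inequality. The total error is $O(q^{3/2}\sqrt{\log q})$.

(c) Obtain $X$ from $A$ by replacing each entry $a$ by $e_a^\top$. Then $R_A=XX^\top$ is the matrix of row correlations of $A$, and its row sums are zero. The matrix $X^\top X$ is block diagonal. A column of $A$ with $s$ nonblank entries gives the block $(s/N)(I-J/N)$. Hence the eigenvalues of $R_A$ lie in $[0,q/N]$, and their mean on the complement of the all-ones vector is
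$$\mu=\frac{\operatorname{tr}R_A}{q-1}=(1-O(\delta))\frac qN .$$
Put $D=R_A-\mu(I-J/q)$. Then $D$ has zero trace, zero row sums and entries $O(q)$, and
$$\|D\|^2=\|R_A\|^2-(q-1)\mu^2\le(q-1)\mu\Big(\frac qN-\mu\Big)=O(\delta q^3).$$
If rows $x,x'$ of $B$ agree in $\nu$ columns, their correlation in $M'$ is
$$R(x,x')=\mu(\nu-n_0q^2)+\sum_bD\big(\sigma_b(B_{xb}),\sigma_b(B_{x'b})\big).$$
The first term is at most 0 by Lemma 14(a). The summands are independent and have mean zero. The variance of a summand is at most $\|D\|^2/q$ in the $\nu\le n_0q^2$ columns where the rows agree, and at most $\|D\|^2/(q(q-1))$ in the others. The total variance is thus $O(\delta q^4)$. Bernstein's inequality bounds the sum by $O(q^2\sqrt{\delta\log q}+q\log q)=o(q^2)$.

Finally, if $A$ has no blanks and $\ell=(q-1)/(N-1)$, then $\mu=q/N$ and $D=0$. ∎

*Proof of Theorem 8.* We begin with (a) and (c). We have $\sum_{x,x'}R(x,x')\ge0$ and $R(x,x)=(N-1)n/N$. By (1), this gives Plotkin's bound
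$$d_r(M)\le\frac{N-1}{N}\,n\cdot\frac{c}{c-1},\tag{6}$$
which is the first claim of (a).

Since $\gamma<1$, we may assume that $t=t(M)\le\sqrt c$. Also $t\ge0$, as one sees by averaging over $\pi$ in (1). Average Lemma 11 over all pairs of distinct columns and apply Lemma 12. This yields
$$0\le\frac1{n(n-1)}\sum_{f\ne g}\min_{a,b}\|T(f,g)+Nt\,e_ae_b^\top\|^2\le(N-1)^2(t^2-\gamma^2c)+O(c^{3/4}).$$
The second claim of (a) follows. Under the hypothesis of (c) we then have $t=(\gamma+o(1))\sqrt c$, so the right side is $o(c)$. Markov's inequality gives (c).

For (b), fix $\varepsilon>0$ and take $H$ from Lemma 3 with $\beta=(N-1)\alpha$. The matrix $M'$ has $c_0q^4$ rows and $(1-O(\delta))\alpha c_0q^4$ columns. Given a large $c$, let $q$ be the least prime for which these numbers are at least $c$ and $n$. Gaps between primes near $q$ are $O(\delta q)$ by the prime number theorem with its classical error term. So there are only $O(\delta c)$ surplus rows and columns.

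Fix $M'$ as in Lemma 15. Delete uniformly random sets of rows and columns to reach dimension $c\times n$, and then fill the blanks with independent uniformly random symbols. Call the result $M$.

Deletion removes $O(\delta c)$ bounded terms, sampled without replacement, from each table entry and each row correlation. In expectation it multiplies each of these quantities by a factor in $[0,1]$, and the factor is the same for all table entries. By Lemma 15(a), filling adds $O(\delta c)$ independent bounded terms of mean zero to each quantity. Hoeffding's inequality and a union bound show that, with probability tending to 1, all deviations in both steps are $O(\sqrt{\delta c\log c})=o(\sqrt c)$. Thus Lemma 15(b) and the first claim of Lemma 15(c) remain true for $M$.

By (1), $d_r(M)\ge\frac{N-1}{N}n-o(\sqrt c)$. For symbols $s,s'$ and $L\ge0$ we have
$$\sum_a\big(-L\,e_se_{s'}^\top\big)_{a,\pi(a)}=L\Big(\frac1N-[\pi(s)=s']\Big)\le\frac LN,$$
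and the sum is zero if $s$ or $s'$ is blank. Since $q^2\sqrt{c_0}=(1+o(1))\sqrt c$, Lemma 3 now gives
$$t(M)\le\frac{q^2}{N}\max_{i\ne j}|G_{ij}|+o(\sqrt c)\le\Big(\gamma+\frac\varepsilon N+o(1)\Big)\sqrt c .$$
This holds for every fixed $\varepsilon$, so we may let $\varepsilon\to0$ slowly with $c$. Property P3 holds because $d_c^*(M)>0$. Property P4 holds because each symbol occurs $c/N+O(\delta c)$ times in each column. This proves (b), and (4) follows from (a) and (b). ∎

*Proof of Corollary 9.* Take $\beta=N-1$, let $q$ be a large power of $N$, and use the array without blanks from Lemma 6. Then $M'$ has $c_0q^4$ rows and $n=c_0q^3(q-1)$ columns. Delete $c_0q^3$ random rows and no columns. The loss is estimated as above, and we let $\varepsilon\to0$ along a sequence. Lemma 15(c) gives $d_r\ge(N-1)n/N$. Since $N$ divides $n$ and $n>N$, inequality (6) shows that no $n\times n$ matrix has a larger row distance. ∎

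### C. Proof of Theorem 10

Summing the progression in [1, Definition 9] shows that the entries of $M_1(N)$ are $(i+j)/2-(i-j)^2/2$ in $\mathbb F_N$. The recursion in [1, Definition 11] adds these expressions over the base-$N$ digits of the row and column indices. Index rows and columns by $\mathbb F_N^k$ and put $Q(x)=\sum_l x_l^2$. Column $y$ is then
$$x\mapsto-\tfrac12Q\big(x-y-(\tfrac12,\dots,\tfrac12)\big)+\text{constant}.$$
After relabeling and translating the rows, any two distinct columns become $Q(x)$ and $Q(x-h)$, and every $h\ne0$ occurs. Let
$$Z(a,b)=\#\{x:Q(x)=a,\ Q(x-h)=b\}-N^{k-2}.$$
The loss is the maximum of $\sum_aZ(a,\pi(a))$ over $h$ and $\pi$.

Let $\eta$ be the quadratic character of $\mathbb F_N$. By [18, Theorems 6.26 and 6.27], a nondegenerate quadratic form in $j$ variables with determinant $\Delta$ takes the value $a$ exactly
$$N^{j-1}+\begin{cases}\eta\big((-1)^{j/2}\Delta\big)\,(N[a=0]-1)\,N^{(j-2)/2}&\text{if $j$ is even};\\ \eta\big((-1)^{(j-1)/2}\Delta a\big)\,N^{(j-1)/2}&\text{if $j$ is odd}\end{cases}$$
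times. We consider two cases.

CASE I: $s=Q(h)\ne0$. Write $x=\tau h+x'$ with $x'\perp h$. The equation $a-b=(2\tau-1)s$ determines $\tau$, and the remaining condition is $Q(x')=a-\tau^2s$. On $h^\perp$ the form $Q$ has $k-1$ variables and determinant $s$ up to squares. If $k$ is even, then $|Z|\le N^{(k-2)/2}$, so every sum is at most $\sqrt n$. If $k$ is odd, then
$$Z(a,b)=\pm N^{(k-3)/2}\big(N[(a,b)\in S]-1\big),\qquad S=\{(\tau^2s,(\tau-1)^2s):\tau\in\mathbb F_N\}.$$
Both signs occur, because $s$ takes every nonzero value. The set $S$ meets only $(N+1)/2$ rows, and $\tau=0,-2,\dots,-(N-1)$ give $(N+1)/2$ cells in distinct rows and columns. For the plus sign the maximum is therefore exactly $\frac{N-1}2N^{(k-1)/2}$. For the minus sign it is at most $N^{(k-1)/2}$, which is no larger.

CASE II: $Q(h)=0$. This case occurs because $k\ge3$. Here $a-b=2h\cdot x$ and $Q(x+\tau h)=Q(x)+2\tau\,h\cdot x$, so $Z(a,b)=0$ for $a\ne b$. The count for $a=b$ is $N$ times the count for the nondegenerate form induced on $h^\perp/\langle h\rangle$, which has $k-2$ variables.

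If $k$ is odd, then $Z(a,a)=\pm\eta(a)N^{(k-1)/2}$, so every sum is at most $\frac{N-1}2N^{(k-1)/2}$. If $k$ is even, then
$$Z(a,a)=\pm(N[a=0]-1)N^{(k-2)/2},$$
so every sum is at most $\sqrt n$. A sum of at least $(N-2)N^{(k-2)/2}$ is attained by a permutation fixing only 0 if the sign is plus, and by the transposition of 0 and 1 if the sign is minus.

The two cases together prove Theorem 10. ∎
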